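# The cost of locating a transition state in a certified index-1 area

Claude

*Autonomous unpublished manuscript*

**Abstract** Suppose that every symmetric matrix in an interval enclosure of the Hessian of $f$ over a box has one negative and $n-1$ positive eigenvalues. The box then contains at most one critical point, which is a transition state. We ask how hard it is to find this point or to rule it out. We show that every algorithm, deterministic or randomized, that accesses $f$ through its values and derivatives at points needs $2^{\Omega(n)}$ evaluations in the worst case. This holds even on a cube, with all condition numbers in the enclosure bounded by an absolute constant. Under that bound the exponent is optimal up to a constant factor, and the result extends to every index from $1$ to $n-1$. We also identify two stronger certificates that make the search efficient. First, the Gerschgorin, Rohn and recursive inertia tests of Nerantzis and Adjiman (the last with scalar pivots) accept a box only if $f$ is convex–concave there in suitable linear coordinates. Second, if the unsymmetric matrices in the enclosure are also uniformly well conditioned, a simple iteration converges at a rate independent of $n$.

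**Keywords** Transition states · Interval matrix · Inertia · Local search · Oracle complexity

## 1 Introduction

We study the following situation. A function $f\in C^2$ is given on a box $R\subset\mathbb R^n$, together with a symmetric interval matrix $[M]$ that contains $\nabla^2f(x)$ for all $x\in R$. Every $M\in[M]$ is known to have one negative and $n-1$ positive eigenvalues. We wish to find the transition state (TS) of $f$ in $R$, or to show that there is none.

This situation arises in the branch-and-bound method of Nerantzis and Adjiman [15]. They give regional tests that certify such index-1 areas, and they run Newton's method on each one. If Newton's method fails, the algorithm goes on bounding and branching. They also note that none of their tests is complete. Our question is what the certificate is worth: *once an area is certified, can the search always be finished efficiently?*

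For a positive definite enclosure the answer is yes, by convex optimization [6, 14]. Interval Newton methods rely on regularity of the interval Jacobian, or on stronger conditions, and regularity involves the unsymmetric matrices in the enclosure as well [16]. It is known that the symmetric matrices alone can behave differently [1, 10]. For index-1 saddles, Levitt and Ortner [11] show that certain walker-type methods can cycle, and prove global convergence when the whole space is an index-1 region and the gradient is coercive. Exponential query lower bounds are known for Brouwer fixed points [9] and for nonconvex–nonconcave min-max problems [2], but those results make no promise of uniqueness or non-singularity. When uniqueness comes from contraction in an $\ell_p$ norm, polynomially many queries suffice [4, 7]. We are not aware of a previous lower bound under a certificate of the kind considered here.

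Our main result is that the answer is no. There are well-conditioned index-1 areas on which $2^{\Omega(n)}$ point evaluations are needed (Theorem 5.1 and Corollary 5.2). Two positive results show where the difficulty lies. The tests of [15] prove more than was claimed for them, and the areas that they accept are tractable, with an exception for $2\times2$ pivots (Theorems 3.2 and 3.4). The search is also easy if the unsymmetric matrices in the enclosure are well conditioned (Theorem 4.1), although these matrices can never occur as Hessians. Thus a test that recognized all index-1 areas would accept some on which no evaluation-based local search is efficient.

Section 2 states the problem precisely. Sections 3 and 4 treat the two tractable classes, and Sect. 5 proves the lower bound. We conclude in Sect. 6.

## 2 Preliminaries

As in [15], a symmetric interval matrix $[M]$ is the set of *symmetric* matrices with $m_{ij}\in[m_{ij}]$. The index and coindex of a symmetric matrix are its numbers of negative and positive eigenvalues. Norms without a subscript are Euclidean or spectral, and $\mathbf 1$ is the all-ones vector. We assume $n\ge2$.

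**Definition 2.1** (*Index-$\nu$ area*) An index-$\nu$ area is a pair $(R,[M])$, where $R$ is a closed box with non-empty interior and every $M\in[M]$ has index $\nu$ and coindex $n-\nu$. A function $f$ is *admissible* if it is $C^2$ near $R$ and $\nabla^2f(x)\in[M]$ for all $x\in R$.

**Definition 2.2** (*Local search problem*) Problem (LS) is the following. Given an area, a tolerance $\varepsilon>0$ and access to an admissible $f$, either return $x\in R$ with $\|\nabla f(x)\|\le\varepsilon$, or state correctly that $f$ has no critical point in $R$.

Let the singular values of all $M\in[M]$ lie in $[\mu,L]$ with $\mu>0$. We write $\kappa=L/\mu$ and $D=\operatorname{diam}R$. We assume $\varepsilon<LD$, since otherwise one evaluation suffices. Our algorithms evaluate only $\nabla f$, only in $R$, and use exact real arithmetic. They are given the constants that appear in their bounds.

Since $[M]$ is closed and convex, for $x,y\in R$ we have

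$$\nabla f(x)-\nabla f(y)=H(x-y),\qquad H=\int_0^1\nabla^2f\bigl(y+t(x-y)\bigr)\,dt\in[M].\tag{1}$$

Hence $R$ contains at most one critical point $x^*$, and any point returned in (LS) is within $\varepsilon/\mu$ of it.

**Remark 2.3** Convexity of the enclosure is essential. Theorem 5.1 of [15] asserts uniqueness assuming only that each Hessian has index 1 and coindex $n-1$, and in that form it fails. The function $e^x\cos y-x$ has Hessian eigenvalues $\pm e^x$, and it has a critical point at $(0,2\pi j)$ for every integer $j$. The algorithm of [15] uses the theorem only for interval Hessians, where (1) justifies it.

**Proposition 2.4** *On any index-$\nu$ area, (LS) can be solved with at most $1+(1+4\kappa)^n\lceil\log_2(LD/\varepsilon)\rceil$ evaluations.*

*Proof* Take $x\in R$ and let $\gamma=\|\nabla f(x)\|$. If $\gamma>LD$, there is no critical point. Otherwise any critical point lies in $R\cap\{y:\|y-x\|\le\gamma/\mu\}$. While $\gamma>\varepsilon$, evaluate $\nabla f$ on a maximal $\gamma/(2L)$-separated subset of this set. By comparison of volumes, the subset has at most $(1+4\kappa)^n$ points. If $x^*$ exists, one of them has gradient norm at most $\gamma/2$. Continue from such a point, or report that there is no critical point. □

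## 3 Areas certified by the regional tests

### 3.1 Splittings

**Definition 3.1** (*Splitting*) A subspace $P$ is *positive* for $[M]$ if $x^TMx>0$ for all $M\in[M]$ and all non-zero $x\in P$. Negative subspaces are defined in the same way. A *splitting* is a decomposition $\mathbb R^n=P\oplus Q$ with $P$ positive and $Q$ negative. It has *margin* $\delta>0$ if $|x^TMx|\ge\delta\|x\|^2$ for all $x\in P\cup Q$ and $M\in[M]$.

Every splitting has a margin, by compactness. In linear coordinates adapted to a splitting, every admissible function is convex–concave. The next result is therefore a quantitative form of the ellipsoid method for monotone maps (cf. [12]).

**Theorem 3.2** *Given a splitting with margin $\delta$, (LS) can be solved with*

$$O\!\left(n^2\log\frac{2nL^2D}{\delta\varepsilon}\right)$$

*evaluations and polynomially many arithmetic operations in $n$ and this logarithm.*

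*Proof* Let $S$ act as $I$ on $P$ and as $-I$ on $Q$. For $d=d_P+d_Q$ and $M\in[M]$,

$$(Sd)^TMd=d_P^TMd_P-d_Q^TMd_Q\ge\delta\bigl(\|d_P\|^2+\|d_Q\|^2\bigr)=\tfrac\delta2\bigl(\|d\|^2+\|Sd\|^2\bigr).$$

In particular $\|S\|\le2L/\delta$. Suppose that $x^*$ exists and that $x\in R$ has $\|\nabla f(x)\|>\varepsilon$. Put $d=x-x^*$, so that $\|d\|>\varepsilon/L$, and put $g=S^T\nabla f(x)$. By (1),

$$g^T(x-y)\ge\tfrac\delta2\|d\|^2-\tfrac{2L^2}{\delta}\|d\|\,\|y-x^*\|>0\quad\text{if }\|y-x^*\|\le\rho:=\frac{\delta^2\varepsilon}{4L^3}.$$

Start the central-cut ellipsoid method from an ellipsoid that contains $R$ and has volume at most $n^{n/2}\operatorname{vol}R$. If the centre $x$ is outside $R$, cut with a violated bound. Otherwise evaluate $\nabla f(x)$, return $x$ if $\|\nabla f(x)\|\le\varepsilon$, and cut with $g$ if not.

No cut removes a point of $x^*+(\rho/D)(R-x^*)$, a set of volume $(\rho/D)^n\operatorname{vol}R$. Each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2n+2)}$ [6]. If no point has been returned after more than $2n(n+1)\ln(\sqrt nD/\rho)$ cuts, there is no critical point. □

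A positive or negative definite $[M]$ has a trivial splitting, so Theorem 3.2 covers all areas of index $0$ or $n$.

### 3.2 The tests produce splittings

The RecIn test of [15] repeatedly chooses a diagonal interval that excludes zero and passes to its interval Schur complement. It certifies an index-1 area if it finds one negative and $n-1$ positive pivots.

The xRecIn test makes two such runs. In RecIn_L the diagonal entries are replaced by their lower endpoints before each step, and in RecIn_U by their upper endpoints. The test certifies the area if the first run counts $n-1$ positive eigenvalues and the second counts one negative eigenvalue. A $2\times2$ pivot is used only if all the diagonal endpoints at some step are exactly zero.

Ordinary elimination gives definite subspaces that depend on the individual matrix $M$. The next lemma removes this dependence.

**Lemma 3.3** *Let*

$$[M]=\begin{bmatrix}[a]&[b]^T\\ [b]&[C]\end{bmatrix},$$

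*where $[a]$ is an interval with lower endpoint $\alpha\neq0$. Let $[W]$ be a symmetric interval matrix such that*

$$[w_{ij}]\supseteq[c_{ij}]-[b_i][b_j]/\alpha\quad(i\ne j),\qquad[w_{ii}]\supseteq[c_{ii}]-\{b^2:b\in[b_i]\}/\alpha .$$

*Suppose that $[W]$ has a positive subspace $P'$ of dimension $r\ge0$. Then $[M]$ has a positive subspace of dimension $r+1$ if $\alpha>0$, and of dimension $r$ if $\alpha<0$.*

*Proof* The quadratic form of $M\in[M]$ at $(t,x)$ is at least

$$q(t,x)=\alpha t^2+2t\,b^Tx+x^TCx .$$

If $\alpha>0$, then $q=\alpha(t+b^Tx/\alpha)^2+x^T(C-bb^T/\alpha)x$. Since $C-bb^T/\alpha\in[W]$, the subspace $\mathbb R\times P'$ is positive.

If $\alpha<0$, let $\beta_i$ be the point of $[b_i]$ nearest to zero. The vector $\beta$ does not depend on $M$, and

$$q(-\beta^Tx/\alpha,\,x)=x^T(C-Z/\alpha)x,\qquad Z=\beta b^T+b\beta^T-\beta\beta^T .$$

We claim that $C-Z/\alpha\in[W]$. If $\beta_i=0$, then $z_{ij}=b_i\beta_j$ and $z_{ii}=\beta_i^2$, as required. The case $\beta_j=0$ is symmetric. Otherwise we may change signs so that $0<\beta_i\le b_i$ and $0<\beta_j\le b_j$. Then

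$$\beta_i\beta_j\le\beta_i\beta_j+\beta_i(b_j-\beta_j)+\beta_j(b_i-\beta_i)=z_{ij}=b_ib_j-(b_i-\beta_i)(b_j-\beta_j)\le b_ib_j ,$$

and this also covers $i=j$. The claim follows, so $\{(-\beta^Tx/\alpha,x):x\in P'\}$ is positive. □

**Theorem 3.4** *Suppose that an index-1 area is certified by the Gerschgorin test, the Rohn test, the RecIn test, or the xRecIn test without $2\times2$ pivots. Then $[M]$ has a splitting, which can be constructed from the run of the test.*

*Proof* In the Gerschgorin test one disc, say the $i$th, is negative and the others are positive. The $i$th coordinate axis is then a negative subspace. The complementary coordinate hyperplane is positive by diagonal dominance.

In the Rohn test $[M]=C+[E]$, and the spectra of all $E\in[E]$ are enclosed in an interval $[-\tau,\tau]$. The test succeeds if $C$ has one eigenvalue below $-\tau$ and $n-1$ eigenvalues above $\tau$. The corresponding invariant subspaces of $C$ form a splitting.

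For the recursive tests, note that a subspace remains positive when diagonal entries are increased. Apply Lemma 3.3 backwards along a run of RecIn or RecIn_L, starting from the zero subspace. This gives a positive subspace whose dimension is the number of positive pivots, namely $n-1$. The same argument for $-[M]$, along the run of RecIn or RecIn_U, gives a negative line. □

For the first two tests, the distance from zero of the computed eigenvalue bounds is a margin. For the recursive tests with rational data, $P$ and $Q$ have rational bases. The best margin is attained at a matrix whose entries are endpoints, so one may take $\log(1/\delta)$ polynomial in the encoding length of $[M]$ and these bases. The Appendix shows that the restriction on pivots cannot be removed from Theorem 3.4.

## 4 Regular areas

Let $\mathcal K$ be the set of *all* real matrices, symmetric or not, with $m_{ij}\in[m_{ij}]$. We call the area *regular* if every matrix in $\mathcal K$ is non-singular.

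Fix $C\in[M]$, let $\pi$ be the projection onto $R$, and define

$$F(x)=\nabla f(\pi x)+C(x-\pi x),\qquad x\in\mathbb R^n .$$

This extension of $\nabla f$ is a variant of Robinson's normal map [18]. The direction used below is the one in Clarke's proof of the inverse function theorem [5].

**Algorithm 1** Local search in a regular area: $O(n^2)$ operations per iteration

1. Choose $x\in R$. If $\|F(x)\|>LD$, report that there is no critical point.
2. While $g=F(x)$ satisfies $\|g\|>\varepsilon/\kappa$: let $d_i$ be the point of $\sum_j[m_{ji}]g_j$ nearest to zero, for each $i$, and replace $x$ by $x-d/L^2$.
3. If $\|\nabla f(\pi x)\|\le\varepsilon$, return $\pi x$. Otherwise report that there is no critical point.

**Theorem 4.1** *If the singular values of all matrices in $\mathcal K$ lie in $[\mu,L]$, with $\mu>0$, then Algorithm 1 solves (LS) with $O(\kappa^2\log(2\kappa LD/\varepsilon))$ evaluations.*

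*Proof* For any $x,y$ we have $\pi x-\pi y=\Theta(x-y)$, where $\Theta$ is diagonal with entries in $[0,1]$. By (1),

$$F(x)-F(y)=K(x-y),\qquad K=H\Theta+C(I-\Theta)\in\mathcal K.\tag{2}$$

The vector $d$ is the shortest element of the box $\{K^Tg:K\in\mathcal K\}$. Hence $\|d\|\ge\mu\|g\|$, and $g^TKd\ge\|d\|^2$ for all $K\in\mathcal K$. By (2), the next residual satisfies

$$\|g-Kd/L^2\|^2\le\|g\|^2-\|d\|^2/L^2\le(1-\kappa^{-2})\|g\|^2 .$$

This bounds the number of iterations. If $x^*\in R$ is critical, then $F(x^*)=0$, so step 1 does not stop. At step 3, (2) gives $\|\pi x-x^*\|\le\|x-x^*\|\le\varepsilon/L$, and $\pi x$ is returned. □

The matrix $K$ in (2) is unsymmetric in general. We now show that no other method can avoid an extra hypothesis.

## 5 General index-1 areas

**Theorem 5.1** *There are absolute constants $c,\eta>0$ with the following property. For all sufficiently large $n$ and every $1\le\nu\le n-1$, there exist an index-$\nu$ area $(R,[M])$, an admissible quadratic $f_0$, and a random admissible function $f_u\in C^\infty(\mathbb R^n)$, drawn from a finite family, such that:*

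1. *$R$ is a cube whose side does not depend on $n$, and the singular values of every $M\in[M]$ lie in $[\eta,3]$.*
2. *$\|\nabla f_0\|>1$ on $R$, whereas each $f_u$ has a critical point in $R$ at distance at least $1$ from the boundary.*
3. *For each $x\in\mathbb R^n$, with probability at least $1-e^{-cn}$ the functions $f_u$ and $f_0$ coincide near $x$.*

**Corollary 5.2** *Consider a randomized algorithm that knows this area and makes at most $q$ evaluations. Each evaluation may be at any point of $\mathbb R^n$ and may return all derivatives there. The algorithm distinguishes $f_u$ from $f_0$ with advantage at most $qe^{-cn}$. It solves (LS) for $f_u$, with $\varepsilon=1$, with probability at most $(q+1)e^{-cn}$.*

*Proof* Fix the random bits of the algorithm and run it on $f_0$. By (3) of Theorem 5.1, except with probability $qe^{-cn}$, the function $f_u$ coincides with $f_0$ near every query point. The two runs are then identical.

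To succeed on $f_u$, the algorithm must return a point of $R$ with gradient norm at most $1$. By parts (2) and (3), the output of the run on $f_0$ has this property with probability at most $e^{-cn}$. Now average over the random bits. □

Thus the search is exponentially hard even if the TS is promised to exist. Proposition 2.4 gives a matching upper bound $2^{O(n)}$ on this area.

The function $f_u$ will differ from $f_0$ by a function of $u^Tx$, for a random sign vector $u$. Hiding a direction by concentration of measure is a standard idea in oracle lower bounds (cf. [14]). The difficulty is to fit all the resulting Hessians into one interval matrix of constant inertia, while a box keeps the perturbation hidden.

### 5.1 Interval matrices of uniform width

Poljak and Rohn [17] related non-singularity of interval matrices of uniform width to optimization over sign vectors. We need a symmetric, index-1 counterpart.

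**Lemma 5.3** *Let $A$ be symmetric with index $1$ and coindex $n-1$, and let $N>0$. Suppose that*

- *(a) $u^TA^{-1}u<N$ for all $u\in[-1,1]^n$;*
- *(b) $v^TAv+\|v\|_1^2/N<0$ for some vector $v$.*

*Then every symmetric $M$ with $|m_{ij}-a_{ij}|\le1/N$ for all $i,j$ has index $1$ and coindex $n-1$.*

*Proof* For $u\in[-1,1]^n$ and $0\le\theta\le1/N$, (a) gives

$$\det(A-\theta uu^T)=(1-\theta u^TA^{-1}u)\det A\neq0 .$$

So $A_u=A-uu^T/N$ has the same inertia as $A$. As $v^TA_uv<0$, the form $A_u$ is positive definite on $\{x:v^TA_ux=0\}$.

Put $\varphi(x)=x^TAx-\|x\|_1^2/N$, and fix $d\notin\mathbb Rv$. The function $t\mapsto\varphi(d+tv)$ is concave and tends to $-\infty$ as $|t|\to\infty$. Let $x=d+tv\ne0$ be a maximizer. By the optimality condition, there is a subgradient $u$ of $\|\cdot\|_1$ at $x$ with

$$v^TAx-\|x\|_1\,v^Tu/N=0 .$$

Here $u\in[-1,1]^n$ and $u^Tx=\|x\|_1$. Therefore $v^TA_ux=0$, and $\varphi(x)=x^TA_ux>0$.

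Now let $M$ be as in the statement. By (b), $v^TMv<0$. Also $y^TMy\ge\varphi(y)$ for all $y$, so

$$\max_t\,(d+tv)^TM(d+tv)>0\qquad\text{for all }d\notin\mathbb Rv .$$

In a basis beginning with $v$, the left-hand side is the quadratic form of the Schur complement of $v^TMv$. This complement is thus positive definite, and the result follows from Haynsworth's inertia formula [8]. □

### 5.2 The centre matrix

Let $k>16$ be even. Take a 3-regular graph on $k$ vertices in which every set of $r\le k/2$ vertices is joined to its complement by at least $r/6$ edges. Such graphs exist for all large even $k$ [3]. Orient the edges arbitrarily.

We first work in dimension $n=10k$. Write $x=(s,p,w)$, with blocks $s_j\in\mathbb R^3$ and $p_j\in\mathbb R^4$ for each vertex $j$, and $w_e\in\mathbb R^2$ for each edge $e$. Let $v$ have entries $1$ on the $p$-coordinates and $0$ elsewhere. For each vertex $j$ and each edge $e=(i,j)$, put

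$$\sigma_j=\mathbf 1^Ts_j,\qquad\ell_e=\sigma_i-\sigma_j-2\cdot\mathbf 1^Tw_e .$$

The matrix

$$T=\begin{bmatrix}1&1&1\\1&-1&-1\\-1&1&-1\\-1&-1&1\end{bmatrix}$$

satisfies $T^TT=4I$ and $T^T\mathbf 1=0$. If $s_j\in\{\pm1\}^3$ and $\chi_j$ is the product of its entries, then

$$Ts_j\text{ is a permutation of }\chi_j(3,-1,-1,-1),\qquad\sigma_j\equiv-\chi_j\pmod 4.\tag{3}$$

Set $\Lambda=2145$, and define a symmetric matrix $B$ by

$$x^TBx=\Lambda\bigl(\|s\|^2+\|w\|^2\bigr)+\|p\|^2+8\sum_jp_j^TTs_j-48\sum_e\ell_e^2-\frac{16}{k}(v^Tx)^2.\tag{4}$$

The terms $\ell_e^2$ penalize sign vectors for which the $\chi_j$ disagree.

**Lemma 5.4** *We have $Bv=-63v$, and the other eigenvalues of $B$ lie in $[\frac12,2\Lambda]$. Moreover,*

$$u^TBu\le(6\Lambda+37)k\qquad\text{for all }u\in[-1,1]^n .$$

*Proof* The first claim follows from $T^T\mathbf 1=0$ and $\|v\|^2=4k$. By the Cauchy–Schwarz inequality,

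$$\sum_e\ell_e^2\le14\bigl(3\|s\|^2+\|w\|^2\bigr),\qquad\Bigl|8\sum_jp_j^TTs_j\Bigr|\le16\|p\|\|s\|\le\tfrac12\|p\|^2+128\|s\|^2 .$$

Since $\Lambda=48\cdot42+129$, the eigenvalue bounds on $v^\perp$ follow.

The diagonal entries of $B$ are $\Lambda-144$, $\Lambda-192$ and $1-16/k$. They are positive, so the form is convex in each coordinate, and it suffices to bound it at $u=(s,p,w)\in\{\pm1\}^n$. There the first two terms of (4) sum to $(6\Lambda+4)k$.

Choose $t\in\{\pm1\}$ so that the number $r$ of vertices with $\chi_j\neq t$ is at most $k/2$. If $e=(i,j)$ and $\chi_i\ne\chi_j$, then (3) gives $\ell_e\equiv2\pmod4$. There are at least $r/6$ such edges, so

$$48\sum_e\ell_e^2\ge32r .$$

Next, $-\frac{16}{k}(v^Tu)^2\le8t\,v^Tu+k$. By (3), $\|Ts_j+t\mathbf 1\|_1$ equals $4$ if $\chi_j=t$, and $8$ otherwise. Hence

$$8\sum_jp_j^TTs_j-\frac{16}k(v^Tu)^2\le k+8\sum_jp_j^T(Ts_j+t\mathbf 1)\le33k+32r .$$

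Adding the three contributions proves the bound. □

We now define

$$A=B^{-1},\qquad N=(6\Lambda+38)k,\qquad[m_{ij}]=\bigl[a_{ij}-1/N,\ a_{ij}+1/N\bigr].$$

**Lemma 5.5** *Every $M\in[M]$ has index $1$, coindex $n-1$, and singular values in $[\eta,3]$, where $\eta=1/(100\Lambda^2)$.*

*Proof* We apply Lemma 5.3 to $A_\pm=A\pm\eta I$. Since $\eta\|B\|<1$, both matrices have the inertia of $A$, and

$$\|A_\pm^{-1}-B\|\le\frac{\eta\|B\|^2}{1-\eta\|B\|}<\frac1{20}.$$

For $u\in[-1,1]^n$, Lemma 5.4 gives $u^TA_\pm^{-1}u\le(6\Lambda+37)k+k/2<N$. Also

$$v^TA_\pm v+\frac{\|v\|_1^2}{N}\le4k\Bigl(-\frac1{63}+\eta+\frac4{6\Lambda+38}\Bigr)<0 .$$

So both $M+\eta I$ and $M-\eta I$ have index $1$ and coindex $n-1$. It follows that $M$ has one eigenvalue below $-\eta$ and $n-1$ eigenvalues above $\eta$. Finally, $\|M\|\le\|A\|+n/N\le3$. □

### 5.3 The hidden transition state

Define a random vector $u=(s,p,w)\in\{\pm1\}^n$ as follows. Choose each $s_j$ uniformly among the four rows of $T$, and choose a uniform sign $\xi_e$ for each edge, all independently. Set

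$$p_j=\tfrac12(Ts_j-\mathbf 1),\qquad w_e=\begin{cases}\frac14(\sigma_i-\sigma_j)\,(1,1)&\text{if }\sigma_i\ne\sigma_j,\\[2pt] \xi_e\,(1,-1)&\text{if }\sigma_i=\sigma_j.\end{cases}$$

All $\chi_j$ equal $1$, so by (3) these are sign vectors. They satisfy $\ell_e=0$ for every edge, and $v^Tu=-2k$. The blocks $s_j$ and $w_e$ have mean zero, so

$$\mathbb E\,u=-v/2.\tag{5}$$

Differentiating (4), and using $T^Tp_j=2s_j$ and $Ts_j=2p_j+\mathbf 1$, we obtain

$$Bu=\bigl((\Lambda+8)s,\ \ 9p+36\cdot\mathbf 1,\ \ \Lambda w\bigr),\qquad u^TBu=(6\Lambda-12)k.\tag{6}$$

*Proof of Theorem 5.1* We first treat $\nu=1$ and $n=10k$. Let $R$ be the cube in which the $s$- and $w$-coordinates range over $[-\Lambda-9,\Lambda+9]$, and the $p$-coordinates range over $[26,2\Lambda+44]$. Part (1) follows from Lemma 5.5.

Let $R'$ be obtained by extending each of these intervals by $1/4$ at both ends. Choose a smooth function $\omega$ that is supported in $R'$ and equals $1$ near $R$.

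The interval $[-51k,(6\Lambda-12)k]$ has length $(6\Lambda+39)k>N$. There is therefore a smooth function $\psi$ with

$$\psi=0\ \text{ on }(-\infty,-51k],\qquad0\le\psi''\le1/N,\qquad\psi'\bigl((6\Lambda-12)k\bigr)=1 .$$

Define

$$f_0(x)=\tfrac12x^TAx,\qquad f_u(x)=f_0(x)-\omega(x)\,\psi(u^Tx).$$

On $R$ we have $\nabla^2f_u=A-\psi''(u^Tx)uu^T\in[M]$, so all these functions are admissible.

*Part (2).* For $x\in R$,

$$\|\nabla f_0(x)\|\ge\frac{|v^TAx|}{\|v\|}=\frac{v^Tx}{63\cdot2\sqrt k}\ge\frac{52}{63}\sqrt k>1 .$$

By (6), the $p$-coordinates of $Bu$ equal $27$ or $45$, and $Bu$ lies in $R$ at distance at least $1$ from the boundary. It is a critical point, because

$$\nabla f_u(Bu)=u-\psi'(u^TBu)\,u=0 .$$

*Part (3).* If $x\notin R'$, then $f_u=f_0$ near $x$. Let $x\in R'$. By (5),

$$\mathbb E\,u^Tx=-\tfrac12v^Tx\le-\tfrac12\cdot4k\cdot25.75=-51.5\,k .$$

The quantity $u^Tx$ is a function of the $5k/2$ independent variables $s_j$ and $\xi_e$. Changing one of them changes at most $3+4+6=13$ entries of $u$. Since $\|x\|_\infty\le3\Lambda$, it changes $u^Tx$ by at most $78\Lambda$.

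McDiarmid's inequality [13] states that a function of $m$ independent variables, with differences bounded by $b$, exceeds its mean by at least $z$ with probability at most $\exp(-2z^2/(mb^2))$. With $z=k/2$ it gives

$$\Pr\bigl[u^Tx\ge-51k\bigr]\le\exp\Bigl(-\frac{k}{5(78\Lambda)^2}\Bigr).$$

When $u^Tx<-51k$, the functions $f_u$ and $f_0$ coincide near $x$.

*General $n$ and $\nu$.* If $\nu\le n/2$, take the largest even $k$ with $10k\le n-\nu+1$. Then $k\ge n/25$ for large $n$. Introduce $n-10k$ further variables $y_i\in[-\Lambda-9,\Lambda+9]$. Add $-y_i^2/2$ to every function for $\nu-1$ of them, and $+y_i^2/2$ for the rest. Extend $[M]$ by the corresponding constant diagonal block. All three properties persist. If $\nu>n/2$, negate the example of index $n-\nu$. □

**Remark 5.6** The example is not regular, as Theorem 4.1 leads one to expect. By (6), $\|Bu\|_1=(6\Lambda+150)k>N$. If $u'$ is the sign vector of $Bu$, then the unsymmetric matrix $A-uu'^T/\|Bu\|_1$ belongs to $\mathcal K$ and annihilates $Bu$.

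**Remark 5.7** It matters that the enclosure is valid only on the box. If it holds on all of $\mathbb R^n$ and $\nabla f$ can be evaluated everywhere, the proof of Theorem 4.1 applies with $F=\nabla f$ and with $[M]$ in place of $\mathcal K$. The direction $d$ is then found by a convex quadratic program.

## 6 Conclusions

An index-1 certificate guarantees that a box contains at most one TS, but it does not make that point easy to find. Table 1 summarizes the results.

**Table 1** Evaluations needed to solve (LS)

| What is known about the enclosure | Evaluations |
|---|---|
| Splitting with margin $\delta$; includes index $0$ or $n$, and the tests in Theorem 3.4 | $O\bigl(n^2\log(2nL^2D/\delta\varepsilon)\bigr)$ |
| All matrices, symmetric or not, have singular values in $[\mu,L]$ | $O\bigl(\kappa^2\log(2\kappa LD/\varepsilon)\bigr)$ |
| All symmetric matrices have index $\nu$, $1\le\nu\le n-1$, and singular values in $[\eta,3]$; $D/\varepsilon$ polynomial in $n$ | $2^{\Theta(n)}$ in the worst case |

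For the tests in Theorem 3.4, the Newton step of [15] can be replaced by a search that always settles the area to the prescribed tolerance. A test that recognized every index-1 area would lose this guarantee. The obstacle is separate from the NP-hardness of certification proved in [15], since our hard area comes with a short proof of its inertia.

The lower bound has two limitations. It is asymptotic, and our value of $c$, which we have not tried to optimize, is of order $10^{-13}$. It also concerns access to $f$ through point evaluations, and so does not cover methods that inspect a formula for $f$. The complexity of (LS) for explicitly given polynomials remains open.

## Appendix

The following examples show that neither tractable class contains the other.

### A splitting without regularity

The coordinate axes form a splitting of

$$[M]=\begin{bmatrix}-1&[-2,2]\\ [-2,2]&1\end{bmatrix}.$$

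The unsymmetric matrix with off-diagonal entries $1$ and $-1$ is singular.

### Regularity without a splitting

Let $[M]$ be the $3\times3$ matrix with zero diagonal and all other entries equal to $[-4,-1]$. Every matrix in $\mathcal K$ has determinant $m_{12}m_{23}m_{31}+m_{13}m_{21}m_{32}<0$. The symmetric ones have trace zero, so they have index $1$ and coindex $2$. The xRecIn test certifies this with a $2\times2$ pivot, whose Schur complement is $[1/2,32]$.

Suppose that the plane $h^Tx=0$ is positive. It contains no coordinate axis, so every $h_i$ is non-zero. Testing the vectors $e_i/h_i-e_j/h_j$ shows that $h_ih_j>0$. We may therefore assume $0<h_1\le h_2\le h_3$. Take $m_{12}=-4$, $m_{13}=m_{23}=-1$ and $x=(1/h_1,1/h_2,-2/h_3)$. Then $h^Tx=0$, but

$$x^TMx=-\frac8{h_1h_2}+\frac4{h_1h_3}+\frac4{h_2h_3}\le0 .$$

Hence $[M]$ has no splitting.
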